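# A (log N)⁻² law for Moran particle approximations of Feynman–Kac formulae in the log-gamma medium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the long-time accuracy of the Moran and multinomial particle schemes for the Feynman–Kac formula of a one-dimensional simple random walk in a space–time medium of independent inverse gamma weights with finite variance (the log-gamma polymer). With $N$ particles, the Lyapunov exponent is underestimated by an amount of exact order $(\log N)^{-2}$. The number of particles needed to compute the unnormalized formula at time $n$ is $\exp(\Theta(n^{1/3}))$. In this medium, the lower bounds hold for every non-anticipating unbiased scheme with $N$ equally weighted particles. For i.i.d. weights bounded away from $0$ and $\infty$, in any dimension, we show that the bias of the two schemes on the exponent is $O(\log\log N/\log N)$.

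*Keywords:* Moran particle systems; Feynman–Kac formulae; Lyapunov exponents; Directed polymers; Brunet–Derrida correction

## 1. Introduction

### 1.1. Motivations

Del Moral and Miclo (2000) approximated Feynman–Kac formulae by a Moran system of $N$ particles, with an error at most $C_T/\sqrt N$ up to time $T$. They allowed the fitness to be very irregular in time, because in filtering it is built from noisy data. Their argument for interaction concerns large times: independent trajectories degenerate, whereas selection keeps the particles distributed in proportion to the mass of the target measure. Their theorem does not say how much this achieves when $T$ is large.

Later work answered the question for mixing or confined dynamics, and the answer is then a power of $N$. See Del Moral and Miclo (2003) and Rousset (2006) for Lyapunov exponents, Bérard et al. (2014) for a bias of order $T/N$ on the logarithm of the normalizing constant, and arXiv:2612.36283 for recent time-uniform estimates in non-compact spaces. Without mixing, Golowich et al. (2026) bound the sampling error through divergences between intermediate and final targets. They also give a worst-case lower bound, of order $\log T/\log\log T$, on the number of particles of methods without look-ahead.

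Here we study a basic model in which the fitness is pure noise and nothing confines the mutations. The answer is of a different nature. In the one-dimensional log-gamma medium, an accuracy $\delta$ on the Lyapunov exponent requires $\exp(\Theta(\delta^{-1/2}))$ particles. The obstruction is the proportional allocation itself: it affects every non-anticipating unbiased scheme with equal weights, and it disappears when the weights may be very unequal.

The exponent can be guessed as follows. The particles only occupy sites whose mass is within a factor $N$ of the total. The logarithm of the mass looks like a random walk in space, so these sites span a distance of order $\log^2N$. Confining a polymer to a width $w$ should cost $1/w$ per unit time (Krug and Meakin, 1990). Our proof does not follow this heuristic, since the particles may split into distant groups. It shows instead that the exact measure has regions at very different levels, that equal weights cannot represent them all, and that the future medium favours a neglected region with probability bounded below.

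The order $(\log N)^{-2}$ is that of the correction of Brunet and Derrida (1997) to the speed of fronts, proved by Bérard and Gouéré (2010) for branching random walks with selection. See Brunet and Derrida (2026) for the link with Fleming–Viot systems. Here there is no front, and the exponent comes from the Kardar–Parisi–Zhang fluctuation exponent $1/3$, established for this medium by Seppäläinen (2012).

Section 2 contains the hypotheses and the estimates on the medium. The particle systems are examined in Section 3, and the main bounds are proved in Section 4. Section 5 treats other media and other schemes.

### 1.2. Description of the model and statement of the results

Fix $d\ge1$ and put $E_n=(\mathbb Z+n/2)^d$. Let $X$ be the random walk started at $0$ whose steps are uniform on $\{-\frac12,\frac12\}^d$, and let $P$ be its kernel. The medium is a family $\omega=(\omega_n(x))_{n\ge0,\,x\in E_n}$ of i.i.d. positive weights. We consider

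$$\gamma_n(f)=\mathbf E\Big[f(X_n)\prod_{k<n}\omega_k(X_k)\Big],\qquad \eta_n=\frac{\gamma_n}{\gamma_n(\mathbf 1)},$$

where $\mathbf E$ averages over the walk only. These are the Feynman–Kac formulae with fitness $U_t=\log\omega_{\lfloor t\rfloor}$. The symbols $\mathbb P$ and $\mathbb E$ will refer to all the randomness, medium included. The Lyapunov exponent is

$$\lambda=\lim_{n\to\infty}\frac1n\,\mathbb E\log\gamma_n(\mathbf 1).$$

In the *Moran scheme*, $N$ particles $\xi^1,\dots,\xi^N$ start at $0$. During $[n,n+1)$, particle $i$ takes the position of particle $j$ at rate $(U_t(\xi^j)-u_n)/N$, where $u_n$ is the smallest fitness in the population at time $n$. At time $n+1$ each particle makes an independent step of the walk. This is the scheme of Del Moral and Miclo (2000), except that mutations occur at integer times and that the rates are shifted to be non-negative. If $\eta^N_t$ is the empirical measure, the estimator of $\gamma_n$ is

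$$\gamma_n^N=\exp\Big(\int_0^n\eta^N_t(U_t)\,\mathrm dt\Big)\,\eta_n^N .$$

In the *multinomial scheme*, each new particle independently chooses a parent with probability proportional to $\omega_n$ and then makes a step. The estimator is $\gamma^N_n=\big(\prod_{k<n}\eta_k^N(\omega_k)\big)\eta^N_n$.

By the *log-gamma medium* we mean that $d=1$ and that $1/\omega_n(x)$ has the gamma law of shape $2\alpha$ and scale $1$, with $\alpha>1$. It has a filtering interpretation. Let $1/\omega_n(x)$ be the intensity of a pixel, whose shape parameter drops to $2\alpha-1$ when a target moving like $X$ sits on it. Then $(2\alpha-1)^n\gamma_n(\mathbf 1)$ is the likelihood ratio for the presence of a target, here evaluated on images that contain none.

**Theorem 1.1.** *Consider the Moran or the multinomial scheme in the log-gamma medium. There are $c,C,N_0>0$, depending only on $\alpha$, such that for $N\ge N_0$ and $n\ge C\log^3N$,*

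$$\frac{c\,n}{\log^2N}\le\mathbb E\log\frac{\gamma_n(\mathbf 1)}{\gamma_n^N(\mathbf 1)}\le\frac{C\,n}{\log^2N}. \tag{1}$$

*Moreover, $n^{-1}\log\gamma^N_n(\mathbf 1)$ converges almost surely to a constant $\lambda_N$, and*

$$\frac{c}{\log^2N}\le\lambda-\lambda_N\le\frac{C}{\log^2N}.$$

*The lower bound in* (1) *holds for every non-anticipating unbiased scheme with $N$ equally weighted particles, and more generally under* (H1) *and* (H2) *below.*

**Theorem 1.2.** *Consider the same two schemes in the log-gamma medium.*

(i) *For every $\varepsilon\in(0,1)$ there is $A=A(\alpha,\varepsilon)$ such that, if $n\geq1$ and $\log N\ge An^{1/3}$,*

$$\mathbb P\Big(\sum_x|\gamma_n^N(x)-\gamma_n(x)|>\varepsilon\,\gamma_n(\mathbf 1)\Big)\le\varepsilon .$$

(ii) *There are $c,N_0>0$, depending only on $\alpha$, such that, if $N\ge N_0$ and $\log N\le cn^{1/3}$,*

$$\mathbb P\big(\gamma_n^N(\mathbf 1)\le e^{-n^{1/3}}\gamma_n(\mathbf 1)\big)\ge c .$$

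*Assertion* (ii) *holds for every scheme satisfying* (H1) *and* (H2).

Outside the log-gamma medium we prove only upper bounds on the bias.

**Theorem 1.3.** *Let $d\ge1$ and assume that $\log\omega_0(0)$ is bounded. There are $C,N_0$, depending on $d$ and on the law of the medium, such that for the two schemes and $N\ge N_0$,*

$$\limsup_{n\to\infty}\frac1n\,\mathbb E\log\frac{\gamma_n(\mathbf 1)}{\gamma_n^N(\mathbf 1)}\le C\,\frac{\log\log N}{\log N}.$$

## 2. Hypotheses and preliminary results

The letters $c,C$ denote positive constants which depend only on $d$ and on the law of the medium, and which may change from line to line. We always assume that

$$\mathbb E[\omega_0(0)^p]<\infty\ \text{ for some }p>2,\qquad \mathbb E[\omega_0(0)^{-q}]<\infty\ \text{ for all }q>0 .$$

This holds in the three theorems. It implies that the maximum of $|\log\omega|$ over $m\ge2$ sites has mean at most $C\log m$. We put $Q_nf=\omega_nPf$ and $Q_{m,n}=Q_m\cdots Q_{n-1}$, so that $\gamma_n=\delta_0Q_{0,n}$.

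### 2.1. Hypotheses on the schemes

Let $(\zeta_n)$ be independent random seeds, independent of the medium. Put $\mathscr F_n=\sigma(\omega_k,\zeta_k:k<n)$ and $\mathscr G_n=\mathscr F_n\vee\sigma(\omega)$. A *scheme* is an $(\mathscr F_n)$-adapted sequence of non-zero finite measures $\gamma^N_n$ on $E_n$, with $\gamma_0^N=\delta_0$. Adaptedness is what we mean by non-anticipating. Our first two hypotheses are weak forms of unbiasedness and of equal weighting.

(H1) *For all $n$, $\ \mathbb E[\gamma^N_{n+1}\mid\mathscr G_n]\le\gamma_n^NQ_n$.*

(H2) *For all $n$ and $x$, either $\gamma^N_n(x)=0$ or $\gamma_n^N(x)\ge\gamma^N_n(\mathbf 1)/N$.*

The upper bounds also require accuracy over one unit of time. Let $\underline\omega_n$ and $\overline\omega_n$ be the extreme values of $\omega_n$ on the support of $\gamma^N_n$, and put

$$\epsilon_n=N^{-1/2}\,\overline\omega_n\big(1+\log(\overline\omega_n/\underline\omega_n)\big)^{1/2}.$$

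(H3) *For all $n$ we have $\gamma^N_{n+1}(\mathbf 1)\ge\underline\omega_n\gamma^N_n(\mathbf 1)$, and for every $\mathscr G_n$-measurable $f:E_{n+1}\to[0,1]$,*

$$\mathbb E\big[\,|\gamma^N_{n+1}(f)-\gamma_n^N(Q_nf)|\ \big|\ \mathscr G_n\big]\le\epsilon_n\,\gamma^N_n(\mathbf 1).$$

Under (H2) the support has at most $N$ points, and it is independent of $\omega_n$. Hence $\mathbb E[\overline\omega_n^{\,2}\mid\mathscr F_n]\le CN^{2/p}$. With $a=\frac14-\frac1{2p}$, the Cauchy–Schwarz inequality gives, for large $N$,

$$\mathbb E[\epsilon_n\mid\mathscr F_n]\le N^{-a}. \tag{2}$$

### 2.2. General media

By Jensen's inequality $\mathbb E\log\gamma_n(\mathbf 1)$ is superadditive. So $\lambda$ exists and $\mathbb E\log\gamma_n(\mathbf 1)\le\lambda n$. Let $o_n=0$ for even $n$ and $o_n=(\frac12,\dots,\frac12)$ for odd $n$. The fluctuations of the medium will be measured by

$$\Delta(T)=d\log(2T)+\max_{n\le T}\mathbb E|\log\gamma_n(o_n)-\lambda n| .$$

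If $Q'$ denotes the kernels of the reversed medium $\omega'_k=\omega_{T-k}$, then

$$Q_{0,T}(x,y)\,\omega_T(y)=Q'_{0,T}(y,x)\,\omega_0(x). \tag{3}$$

**Lemma 2.1.** *Let $J\subset E_T$ be a finite set containing $o_T$. Put $Y_s=\sum_{x\in E_s}Q_{s,T}(x,J)$ and $b=(\mathbb E\log Y_0-\lambda T)_+$. For $u>0$,*

$$\mathbb P\big(\exists s\le T:\ \log Y_s>\lambda(T-s)+\Delta(T)+u\big)\le\frac{b+\Delta(T)}u,$$

$$\mathbb P\big(\exists s\le T:\ \log\gamma_s(\mathbf 1)>\lambda s+\Delta(T)+u\big)\le\frac{\Delta(T)}u .$$

*If $J=\{o_T\}$, then $b=0$.*

**Proof.** The ratio $Y_0/Y_s$ is an average of the variables $\sum_xQ_{0,s}(x,y)$, $y\in E_s$, with coefficients depending only on $(\omega_k)_{k\ge s}$. These variables depend only on $(\omega_k)_{k<s}$. Their logarithms have a common mean $a_s\ge\lambda s-\Delta(T)$. By Jensen's inequality,

$$\mathbb E[\log Y_0\mid\omega_k,\,k\ge s]\ge\log Y_s+a_s. \tag{4}$$

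Since $Y_0\ge\gamma_T(o_T)$, we have $\mathbb E(\log Y_0-\lambda T)_+\le b+\Delta(T)$. Doob's inequality, applied to the left side of (4), gives the first bound. The second follows in the same way from

$$\mathbb E[\log\gamma_T(\mathbf 1)\mid\mathscr F_s]\ge\log\gamma_s(\mathbf 1)+\lambda(T-s)-\Delta(T).$$

When $J=\{o_T\}$, taking expectations in (4) shows that $(a_s)$ is superadditive. By (3), $a_T+\mathbb E\log\omega_0(0)=\mathbb E\log\gamma_{T+1}(\mathbf 1)$. Hence $a_T/T\to\lambda$, and therefore $a_T\le\lambda T$. □

### 2.3. The log-gamma medium

Let $\Psi=\Gamma'/\Gamma$. For $0\le\theta\le1$ put

$$\lambda(\theta)=-\log2-\tfrac12\big(\Psi(\alpha-\theta)+\Psi(\alpha+\theta)\big).$$

Since $\Psi''<0$, we have $c\theta^2\le\lambda(\theta)-\lambda(0)\le C\theta^2$.

We use one result on polymers without proof (Seppäläinen, 2012, Theorem 2.4). Let $\mathcal Z_m$ be the sum, over up-right paths from $(1,1)$ to $(m,m)$, of the products of i.i.d. weights whose inverses are gamma of shape $2\alpha$. Then, for large $m$ and $u\ge1$,

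$$\mathbb P\big(|\log\mathcal Z_m+2m\Psi(\alpha)|\ge um^{1/3}\big)\le Cu^{-3/2}.$$

Integrating in $u$ and rotating the lattice, we obtain for even $n\geq2$

$$\mathbb E|\log\gamma_n(o_n)-\lambda(0)n|\le Cn^{1/3}. \tag{5}$$

The bound extends to odd $n$, because $\gamma_{n+1}(o_{n+1})\ge\frac12\omega_n(o_n)\gamma_n(o_n)$ for all $n$.

Let $\nu_\theta$ be the law of $\log(G^+/G^-)$, where $G^\pm$ are independent gamma variables of shapes $\alpha\pm\theta$. Its density is proportional to $e^{\theta u}\cosh(u/2)^{-2\alpha}$, and its mean lies between $c\theta$ and $C\theta$. A *$\theta$-walk* is a two-sided random walk $S$ indexed by $E_T$, with increments of law $\nu_\theta$. Unless otherwise stated, $S(o_T)=0$ and $S$ is independent of everything else.

Part (i) of the next lemma is the stationarity property of Seppäläinen (2012). Part (ii) is the identity of Rains (2000) and Emrah et al. (2020); see Landon and Sosoe (2023) for polymers. We prove both in our coordinates.

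**Lemma 2.2.** (i) *Let $S$ be a $\theta$-walk and $\psi_n=Q_{n,T}(e^S)$. For each $n\le T$, the increments of $\log\psi_n$ are i.i.d. with law $\nu_\theta$. Moreover $\mathbb E\log\psi_0(0)\le\lambda(\theta)T$, with equality if $\theta=0$.*

(ii) *Let $T$ be even. Suppose instead that the independent increments of $S$ have law $\nu_0$ to the left of $0$ and law $\nu_\theta$ to the right. Then*

$$\mathbb E[\psi_0(0)^{-\theta}]=\exp\Big(-T\int_0^\theta\lambda(u)\,\mathrm du\Big).$$

**Proof.** Put $G_n^\pm(x)=\psi_{n+1}(x\pm\frac12)/(2\psi_n(x))$. The sum of these two variables is $1/\omega_n(x)$. The logarithm of their ratio is an increment of $\log\psi_{n+1}$.

Suppose that the first assertion holds at time $n+1$. By the beta–gamma algebra, the variables $G_n^\pm(x)$, $x\in E_n$, are then all independent, with gamma laws of shapes $\alpha\pm\theta$. Since

$$\psi_n(x+1)/\psi_n(x)=G^+_n(x)/G^-_n(x+1), \tag{6}$$

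the assertion holds at time $n$. The bound on the mean follows by adding the variables $\log(2G^\pm)$ along a path from $(0,0)$ to $(T,o_T)$.

By (6), $G_n^-(-n/2)$ is independent of the increments of $\log\psi_n$ to the right of $-n/2$. These increments and $(\omega_k)_{k<n}$ determine $G_k^-(-k/2)$ for $k<n$. So, for a $\theta$-walk, the variables $G^-_n(-n/2)$, $n<T$, are independent.

In the setting of (ii), write

$$\psi_0(0)^{-\theta}=e^{-\theta S(-T/2)}\prod_{n<T}\big(2G_n^-(-n/2)\big)^\theta .$$

The first factor tilts the $T/2$ relevant increments on the left from $\nu_0$ to $\nu_\theta$. Each tilt contributes the constant $\Gamma(\alpha+\theta)\Gamma(\alpha-\theta)/\Gamma(\alpha)^2$. After the tilt, the factors of the product are independent with mean $2^\theta\Gamma(\alpha)/\Gamma(\alpha-\theta)$. The expectation is thus $2^{\theta T}(\Gamma(\alpha+\theta)/\Gamma(\alpha-\theta))^{T/2}$, which is the stated value. □

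For a $0$-walk, Jensen's inequality gives $\mathbb E\log\gamma_T(\mathbf 1)\le\mathbb E\log\gamma_T(e^S)=\lambda(0)T$. Together with (5), this shows that

$$\lambda=\lambda(0),\qquad\Delta(T)\le CT^{1/3}. \tag{7}$$

For a $\theta$-walk with $\theta\le T^{-1/3}$ we also get

$$\gamma_T(e^S)\ge\gamma_T(o_T),\qquad\mathbb E\log\frac{\gamma_T(e^S)}{\gamma_T(o_T)}\le CT^{1/3}. \tag{8}$$

**Lemma 2.3.** *For every $\varepsilon>0$ there is $\rho\ge1$ such that, for all $T\ge1$,*

$$\mathbb P\Big(\gamma_T\big((\rho T^{2/3},\infty)\big)>e^{-2T^{1/3}}\gamma_T(o_T)\Big)\le\varepsilon .$$

**Proof.** Let $S$ be a $\theta$-walk with $\theta=T^{-1/3}$. By the Hájek–Rényi inequality, with probability at least $1-C/\rho$ we have $S(x)\ge c\rho T^{1/3}$ for all $x>\rho T^{2/3}$. On this event $\gamma_T((\rho T^{2/3},\infty))\le e^{-c\rho T^{1/3}}\gamma_T(e^S)$. We conclude by (8) and Markov's inequality. □

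The next lemma says that the exact evolution makes any initial measure rough near each of its substantial atoms. Comparison with a stationary solution is a known technique (Cator and Pimentel, 2015; Balázs et al., 2021). What matters here is the uniformity in the initial measure.

**Lemma 2.4.** *There are $p_0>0$, $K\ge3$ and $T_0$ with the following property. Let $T\ge T_0$ be even, and put*

$$\ell=\lfloor T^{2/3}/K^2\rfloor,\qquad I=[-6\ell,-4\ell],\qquad I'=[-2\ell,0].$$

*Let $\eta$ be a probability on $\mathbb Z$ with $\eta(0)\ge e^{-T^{1/3}}$, and let $Z=\eta Q_{0,T}$. With probability at least $p_0$,*

$$\min_IZ\ge e^{\sqrt\ell}\max_{I'}Z\qquad\text{and}\qquad\min_{I'}Z\ge e^{-\sqrt\ell}Z(0). \tag{9}$$

**Proof.** Put $w=\lceil T^{2/3}\rceil$. With probability tending to $1$, we have $|\log\omega_k(x)|\le T^{1/4}$ for $k\in\{0,T\}$ and $|x|\le T$.

By (3), $Z\omega_T$ is proportional to $\varphi=Qg$, where $Q=Q'_{0,T}$ and $g=\eta\,\omega_0/(\eta(0)\omega_0(0))$. The function $g$ is independent of $Q$. So we may regard it as deterministic, with $g(0)=1$ and $g\le e^{2T^{1/3}}$ on $[-T,T]$.

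Fix $\varepsilon>0$. We claim that for $K$ large, and then $T$ large, there is a positive function $\psi$ such that $\log\psi$ has i.i.d. increments of law $\nu_\theta$, with $\theta=KT^{-1/3}$, and such that with probability at least $1-2\varepsilon$,

$$\frac{\varphi(y')}{\varphi(y)}\le4\,\frac{\psi(y')}{\psi(y)}\qquad\text{for }-w\le y\le y'\le0. \tag{10}$$

Take $\rho$ from Lemma 2.3 and put $r=\lceil\rho T^{2/3}\rceil$. Two paths whose endpoints are in opposite orders must meet, and we can exchange their ends at the first meeting. Hence, if $g_1\ge0$ is supported in $(-\infty,r]$ and $g_2\ge0$ in $(r,\infty)$,

$$Qg_1(y')\,Qg_2(y)\le Qg_1(y)\,Qg_2(y')\qquad\text{for }y\le y'. \tag{11}$$

Write $\varphi=\varphi_1+\varphi_2$, by splitting $g$ between these two half-lines. By Lemma 2.3, with probability at least $1-\varepsilon$ we have $\varphi_2(0)\le Q(0,0)\le\varphi_1(0)$. Then (11) gives $\varphi\le2\varphi_1$ on $[-w,0]$.

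Now let $S^0$ be a $0$-walk and $S^+$ a $\theta$-walk, both vanishing at $-w$. Since $\nu_\theta$ stochastically dominates $\nu_0$, we can couple them so that $S^+-S^0$ is non-decreasing. Put $\psi=Q(e^{S^+})=\psi_1+\psi_2$, with the same splitting at $r$. Put also

$$\widehat S=\max(S^0,S^+),\qquad H=Q\big(e^{\widehat S}\mathbf 1_{(-\infty,r]}\big)(-w).$$

Then $\psi_1(-w)\le H$ and $Q(e^{\widehat S})(-w)=H+\psi_2(-w)$. Lemma 2.2(ii) and Markov's inequality give

$$\mathbb P\big(\log(H+\psi_2(-w))\le\lambda T+cK^2T^{1/3}\big)\le e^{-cK^3}.$$

On the other hand, $H\le e^{S^+(r)-S^0(r)}Q(e^{S^0})(-w)$. By (5) and (8),

$$\mathbb E(\log H-\lambda T)_+\le C\theta(r+w)+CT^{1/3}\le C\rho KT^{1/3}.$$

For large $K$, therefore, with probability at least $1-\varepsilon$ we have $\psi_2(-w)\ge H\ge\psi_1(-w)$. Then (11) gives $\psi\le2\psi_2$ on $[-w,0]$. Finally, (11) also gives $\varphi_1(y')/\varphi_1(y)\le\psi_2(y')/\psi_2(y)$. This proves (10).

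We have $\theta\sqrt\ell\to1$ as $T\to\infty$. By Donsker's theorem, the increments of $t\mapsto\ell^{-1/2}\log\psi(\ell t)$ converge to those of a Brownian motion whose drift and variance do not depend on $K$. So the event

$$\min_I\psi\ge e^{2\sqrt\ell}\max_{I'}\psi,\qquad\min_{I'}\psi\ge e^{-\sqrt\ell/2}\psi(0)$$

has a positive limiting probability which does not depend on $K$. Call it $4p_0$ and take $\varepsilon=p_0$. Since $\log4+2T^{1/4}\le\sqrt\ell/2$ for large $T$, inequality (10) turns this event into (9). □

To handle arbitrarily scattered populations, we need to know that a walk still looks typical near its maximum on an arbitrary set.

**Lemma 2.5.** *Let $S$ be a $0$-walk on $\mathbb Z$ and let $w\ge1$ be an integer. Put $B_j=[(j-1)w,(j+2)w]$. Let $x^*$ maximize $S$ on a finite set $\Lambda$, and let $j^*=\lfloor x^*/w\rfloor$. Suppose that each event $\mathscr A_j$ depends only on the increments of $S$ inside $B_j$ and has probability at most $\varepsilon$. Then*

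$$\mathbb P(\mathscr A_{j^*})\le C\sqrt\varepsilon,$$

*where $C$ does not depend on $\Lambda$ or $w$.*

**Proof.** For $F\subset\{1,\dots,m\}$ let $v_F(u)=\mathbb P(S\le u\sqrt w\text{ on }F)$, and write $v_m$ when $F=\{1,\dots,m\}$. We first show that

$$v_F(u)\le Cu\,v_F(1)\qquad\text{for }u\ge1. \tag{12}$$

The density of $\nu_0$ is log-concave. So the walk conditioned to be non-positive on $F$ is a Markov chain whose kernels have monotone likelihood ratios. Started from $-u\sqrt w$, this chain can be coupled to stay below the same chain started from $-\sqrt w$. Hence $v_m(u)/v_F(u)\ge v_m(1)/v_F(1)$, and it is enough to prove (12) for $v_m$.

Let $k=\lceil u^2w\rceil$. The Markov property and the inequalities of Harris and Lévy give

$$v_m(1)\ge v_{k+m}(1)\ge\mathbb P\big(|S(k)|\le\sqrt w\big)\,\mathbb P\big(S(k)\le-\sqrt k\big)\,v_m(u).$$

The first probability is at least $c/u$, by unimodality and Chebyshev's inequality. The second is at least $c$. This proves (12).

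Now fix $j$ such that $\Lambda$ contains a point $x_j$ of $[jw,(j+1)w)$, and write $B_j=[l,l']$. Let $V_j(u)$ be the probability that

$$S\le S(l)+u\sqrt w\ \text{ on }\Lambda\cap(-\infty,l),\qquad S\le S(l')+u\sqrt w\ \text{ on }\Lambda\cap(l',\infty).$$

By independence and (12), $V_j(u)\le Cu^2V_j(1)$ for $u\ge1$. The variable $O_j=1+w^{-1/2}\operatorname{osc}_{B_j}S$ has a bounded fourth moment. The increments inside and outside $B_j$ are independent, so

$$\mathbb P(j^*=j,\ \mathscr A_j)\le\mathbb E[\mathbf 1_{\mathscr A_j}V_j(O_j)]\le C\sqrt\varepsilon\,V_j(1).$$

With probability at least $c$, we have $S(x_j)>\max(S(l),S(l'))+\sqrt w$. Hence $cV_j(1)\le\mathbb P(x^*\in B_j)$. These last probabilities add up to at most $4$. □

## 3. The interacting particle systems

**Proposition 3.1.** *The Moran and multinomial schemes satisfy* (H1), *with equality, as well as* (H2) *and* (H3).

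**Proof.** Hypothesis (H2) and the first part of (H3) are immediate. For the rest, we work conditionally on $\mathscr G_n$ and normalize by $\gamma^N_n(\mathbf 1)=1$. Let $f$ take values in $[0,1]$.

In the multinomial scheme, $\gamma^N_{n+1}(f)$ is an average of $N$ i.i.d. variables with values in $[0,\overline\omega_n]$ and mean $\gamma_n^N(Q_nf)$.

For the Moran scheme we use the martingale of Del Moral and Miclo (2000). Let $m_s$ be the empirical measure at time $n+s$, before the mutation step, and let $U=\log\omega_n$. The selection generator sends $m(g)$ to $m(Ug)-m(U)m(g)$. Therefore

$$\exp\Big(\int_0^sm_t(U)\,\mathrm dt\Big)\,m_s\big(\omega_n^{1-s}Pf\big),\qquad0\le s\le1,$$

is a martingale, which starts at $\gamma^N_n(Q_nf)$. Its jumps are at most $\overline\omega_n/N$ and occur at total rate at most $N\log(\overline\omega_n/\underline\omega_n)$. The mutation step adds a centred error of variance at most $\overline\omega_n^{\,2}/N$.

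In both cases $\gamma^N_{n+1}(f)$ has mean $\gamma_n^N(Q_nf)$ and variance at most $\epsilon_n^2$. □

**Proposition 3.2.** *In the log-gamma medium, for both schemes, $n^{-1}\log\gamma^N_n(\mathbf 1)$ converges to a constant $\lambda_N$ almost surely and in $\mathbb L^1$.*

**Proof.** Consider one step. With probability bounded below in terms of $N$ and $\alpha$, one occupied site has its weight in $[3,4]$, the others have their weights in $[1,2]$, all the particles end the selection on the first site, and they all step to the right.

By translation invariance, the integer times at which all the particles occupy one site are regeneration times. Their gaps have geometric tails. The increments of $\log\gamma^N_n(\mathbf 1)$ have bounded conditional second moments. The renewal–reward theorem gives the almost sure convergence, and boundedness in $\mathbb L^2$ gives the convergence in $\mathbb L^1$. □

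## 4. Quantitative long-time results

### 4.1. An upper bound on the bias

The following bound holds in any dimension and for any medium satisfying our moment assumptions.

**Proposition 4.1.** *Assume* (H2) *and* (H3). *There are $c_0,N_0>0$ such that, if $N\ge N_0$ and $T\geq2$ is even with $\Delta(T)\le c_0\log N$, then for all $n$,*

$$\mathbb E\log\gamma^N_n(\mathbf 1)\ge\lambda n-\Big(1+\frac nT\Big)\log N .$$

**Proof.** Put $L=\frac a4\log N$, with $a$ as in (2). Choose $c_0$ so that $\Delta(T)\le10^{-4}L$. In particular $(T+1)^d\le e^{L/4}$.

We cut time into cycles. To describe one of them, condition on the past at its starting time, call this time $0$, and normalize $\gamma_0^N$ to be a probability $\eta$. Put

$$V_s=\log\gamma^N_s(\mathbf 1)-\lambda s,\qquad\tau=T\wedge\min\{s:|V_s|\ge L\}.$$

The cycle ends at time $\tau$. We first show that

$$\mathbb P(V_\tau\le-L)\le10^{-2}. \tag{14}$$

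Call a site $x$ *good* if

$$Q_{0,T}(x,x)\ge e^{\lambda T-L/4}\qquad\text{and}\qquad Q_{s,T}(y,x)\le e^{\lambda(T-s)+L/4}\ \text{ for all }s\le T,\ y\in E_s.$$

By Markov's inequality and Lemma 2.1, each site is good with probability at least $1-10^{-3}$. Let $f$ be the indicator function of the good sites and $\phi_s=Q_{s,T}f$. A site $y$ leads to at most $(T+1)^d$ sites, so

$$\phi_s\le e^{\lambda(T-s)+L/2}.$$

Also $\eta(\phi_0)\ge\eta(f)e^{\lambda T-L/4}$, and $\eta(f)\ge\frac12$ with probability at least $1-2\cdot10^{-3}$.

We have $\phi_s=Q_s\phi_{s+1}$, and $\gamma^N_s(\mathbf 1)\le e^{\lambda s+L}$ for $s<\tau$. Summing the one-step errors, (H3) and (2) give

$$\mathbb E|\gamma^N_\tau(\phi_\tau)-\eta(\phi_0)|\le CTN^{-a}e^{\lambda T+3L/2}\le Ce^{\lambda T-2L}.$$

So, for large $N$, with probability at least $0.99$ we have $\gamma_\tau^N(\phi_\tau)\ge\frac14e^{\lambda T-L/4}$. The bound on $\phi_\tau$ then gives $V_\tau\ge-\frac34L-\log4>-L$. This proves (14).

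By (H3), the amount by which $V_\tau$ falls below $-L$ is at most $|\lambda|+\max_{s<T}\log_+(1/\underline\omega_s)$. For every $q>0$, the mean of this variable is at most

$$|\lambda|+q^{-1}\log\big(1+TN\,\mathbb E[\omega_0(0)^{-q}]\big).$$

This is at most $L/2$ if $q$, and then $N$, are large. By (14), $\mathbb P(V_\tau\ge L)\ge0.99-\mathbb P(\tau=T)$. Consequently,

$$\mathbb E[V_\tau\wedge L]\ge L\big(2\,\mathbb P(V_\tau\ge L)-1\big)-\frac L2\ge-2L\,\mathbb P(\tau=T)\ge-\frac{2L}T\,\mathbb E[\tau]. \tag{15}$$

The cycles begin at $(\mathscr F_n)$-stopping times, after which the medium is a fresh copy. So (15) holds for each cycle, conditionally on the past.

The cycles that begin before time $n$ have total length at most $n+T$. The quantity $\log\gamma^N_n(\mathbf 1)-\lambda n$ is at least the sum of their variables $V_\tau\wedge L$, minus $2L$ to allow for an unfinished last cycle. Summing (15), we find that its mean is at least $-2L(n+T)/T-2L$. Since $4L\le\log N$, the result follows. □

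### 4.2. A lower bound on the bias

From now until the end of Section 4, the medium is log-gamma. The next proposition is the central step. Over a period of order $\log^3N$, every scheme has a fixed chance of losing almost all of the mass that matters for the future.

**Proposition 4.2.** *There are $p_1,N_0>0$ and, for each $N\ge N_0$, an even integer $T\le C\log^3N$, with the following property. Assume* (H1) *and* (H2). *Let $m$ be even, and let $S$ be a $0$-walk independent of $\mathscr F_{m+T}$. Then*

$$\mathbb P\Big(\gamma^N_{m+T}(e^S)\le\frac2N\,\gamma^N_mQ_{m,m+T}(e^S)\Big)\ge p_1 .$$

**Proof.** We use the notation of Lemma 2.4. Let $T\ge T_0$ be the smallest even integer such that $\sqrt\ell\ge4\log N$, and put $w=\lceil T^{2/3}\rceil$. Note that $N\le e^{T^{1/3}}$, $\sqrt\ell\le T^{1/3}$ and $6\ell\le w$.

Condition on $\mathscr F_m$, shift time $m$ to $0$, and normalize $\gamma_0^N$ to be a probability $\eta$. Its support $\Lambda$ has at most $N$ points, each of mass at least $1/N$. Put

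$$Z=\eta Q_{0,T},\qquad\widehat Z=\gamma^N_T .$$

The pair $(Z,\widehat Z)$ is independent of $S$. Let $x^*$ maximize $S$ on $\Lambda$. It is independent of the medium in $[0,T)$.

Divide $\mathbb Z$ into the cells $D_i=[i\ell,(i+1)\ell)$. We say that $D_i$ is *missed* if $\widehat Z\le Z/N$ on $D_i$. We say that it *dominates for* $S$ if

$$Z(e^S\mathbf 1_{D_i^c})\le N^{-3}Z(e^S).$$

At most one cell dominates. Let $\Omega_1$ be the event that $\widehat Z\le N^2Z$ at every site. If $\Omega_1$ holds and a missed cell dominates, then $\widehat Z(e^S)\le2Z(e^S)/N$. So it is enough to bound the probability of this situation from below.

*Step 1: there is a missed cell near $x^*$.* The measure $Z$ charges at most $N(T+1)$ sites. By (H1) and Markov's inequality, $\mathbb P(\Omega_1^c)\le(T+1)/N$.

Let $\Omega_2$ be the event (9) translated by $x^*$. By independence, $\mathbb P(\Omega_2)\ge p_0$. On $\Omega_1\cap\Omega_2$ there are two cases.

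- If $\min_{x^*+I}Z\ge N\widehat Z(\mathbf 1)$, then $\widehat Z\le Z/N$ on $x^*+I$.
- Otherwise, (9) gives $Z<N^{-3}\widehat Z(\mathbf 1)$ on $x^*+I'$. Then $\widehat Z<\widehat Z(\mathbf 1)/N$ there, and (H2) forces $\widehat Z=0$ on $x^*+I'$.

Each of these intervals contains a cell. So on $\Omega_1\cap\Omega_2$ there is a missed cell $D_i\subset[x^*-w,x^*]$. By (9), it satisfies

$$Z\ge e^{-T^{1/3}}Z(x^*)\quad\text{on }D_i. \tag{16}$$

*Step 2: this cell is not far from dominating.* Put $\psi_0=Q_{0,T}(e^S)$ and

$$F=\log\max_\Lambda\psi_0-\log Q_{0,T}(x^*,x^*)-S(x^*).$$

Clearly $F\ge0$. By Lemma 2.2(i), $\log\psi_0-\log\psi_0(0)$ has the same law as $S$, and $\mathbb E\log\psi_0(0)=\lambda T$. Hence

$$\mathbb E\log\max_\Lambda\psi_0=\lambda T+\mathbb E\,S(x^*).$$

Since $x^*$ is independent of the medium, (5) yields

$$\mathbb EF=\lambda T-\mathbb E\log\gamma_T(0)\le CT^{1/3},$$

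whatever the set $\Lambda$.

We have $Z(e^S)\le\max_\Lambda\psi_0$ and $Z(x^*)\ge Q_{0,T}(x^*,x^*)/N$. So, for a large constant $K_1$, the event

$$\Omega_3=\big\{Z(e^S)\le e^{K_1T^{1/3}}Z(x^*)e^{S(x^*)}\big\}$$

fails with probability at most $p_0/8$. By Lemma 2.5, after increasing $K_1$, the same is true of

$$\Omega_4=\big\{\operatorname{osc}_{B_{j^*}}S\le K_1T^{1/3}\big\}.$$

Let $y_i=i\ell+\lfloor\ell/2\rfloor$. On $\Omega_1\cap\dots\cap\Omega_4$, the cell of Step 1 satisfies, by (16),

$$Z(y_i)e^{S(y_i)}\ge e^{-(2K_1+1)T^{1/3}}Z(e^S).$$

Let $t_i$ be the tent function that vanishes outside $(i\ell,(i+1)\ell)$ and has its peak, of height $(2K_1+4)T^{1/3}$, at $y_i$. Adding $t_i$ to $S$ changes nothing outside $D_i$. Since $e^{3T^{1/3}}\ge N^3$, the cell $D_i$ dominates for $S+t_i$.

*Step 3: the tent has a bounded cost.* Let $h$ be the density of $\nu_0$, and write $\nabla S(x)=S(x+1)-S(x)$. Put

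$$R_i=\prod_x\frac{h(\nabla S(x)+\nabla t_i(x))}{h(\nabla S(x))}.$$

For every non-negative functional $\Phi$, we have $\mathbb E\,\Phi(S)=\mathbb E[\Phi(S+t_i)R_i]$.

The first two derivatives of $\log h$ are bounded, and $(\log h)'$ is centred under $\nu_0$. Moreover $\sum_x(\nabla t_i(x))^2$ is bounded by a constant depending on $K$ and $K_1$. By Taylor's formula, $\mathbb E|\log R_i|$ is bounded by such a constant too.

Each $B_j$ contains at most $CK^2$ cells. By Lemma 2.5, for a large constant $K_2$, the event

$$\Omega_5=\big\{R_i\ge e^{-K_2}\text{ whenever }[i\ell,(i+1)\ell]\subset B_{j^*}\big\}$$

fails with probability at most $p_0/8$. For large $N$, the intersection $\Omega$ of our five events thus has probability at least $p_0/2$.

The event $\Omega_1$ and the set of missed cells do not depend on $S$. At most one cell dominates. Therefore

$$\begin{aligned}
&\mathbb P(\Omega_1,\ \text{a missed cell dominates for }S)\\
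&\qquad=\sum_i\mathbb E\big[R_i;\ \Omega_1,\ D_i\text{ is missed and dominates for }S+t_i\big]\\
&\qquad\ge e^{-K_2}\,\mathbb P(\Omega)\ge e^{-K_2}p_0/2 .
\end{aligned}$$

This proves the proposition. □

**Proof of Theorem 1.1.** For the upper bound in (1), apply Proposition 4.1. By (7), we can take $T$ of order $\log^3N$. It remains to recall that $\mathbb E\log\gamma_n(\mathbf 1)\le\lambda n$.

For the lower bound, assume only (H1) and (H2). Take $T$ from Proposition 4.2, let $n\ge T$, and put $k=\lfloor n/T\rfloor$. Let $S$ be a $0$-walk on $E_n$, and define

$$\psi_m=Q_{m,n}(e^S),\qquad M_m=\gamma^N_m(\psi_m).$$

Put $W_j=M_{jT}/M_{(j-1)T}$ for $1\le j\le k$, and $W_{k+1}=M_n/M_{kT}$. By (H1), $\mathbb EW_j\le1$.

By Lemma 2.2(i), $\log(\psi_{jT}/\psi_{jT}(0))$ is a $0$-walk, and it is independent of $\mathscr F_{jT}$. Proposition 4.2 therefore shows that the number $\mathcal N$ of indices $j\le k$ with $W_j\le2/N$ satisfies $\mathbb E\mathcal N\ge p_1k$. Since $\log W\le W$,

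$$\log\frac{M_n}{M_0}\le\sum_{j\le k+1}W_j-\mathcal N\log\frac N2. \tag{19}$$

We have $\mathbb E\log M_0=\lambda n$. Since $S$ is centred and independent of $\gamma_n^N$, Jensen's inequality gives $\mathbb E\log\gamma_n^N(\mathbf 1)\le\mathbb E\log M_n$. Hence, for large $N$,

$$\mathbb E\log\gamma^N_n(\mathbf 1)\le\lambda n+k+1-p_1k\log\frac N2\le\lambda n-\frac{cn}{\log^2N}.$$

By (5), $\mathbb E\log\gamma_n(\mathbf 1)\ge\lambda n-Cn^{1/3}$. The error term is at most half of $cn/\log^2N$ once $n/\log^3N$ is large. This proves (1). The assertions on $\lambda_N$ follow from Proposition 3.2. □

### 4.3. The time horizon

**Proof of Theorem 1.2.** For $\rho\ge1$ let $J=E_n\cap[-\rho n^{2/3},\rho n^{2/3}]$. By Lemma 2.3 and symmetry, the inequality

$$\gamma_n(J^c)\le2e^{-2n^{1/3}}\gamma_n(\mathbf 1) \tag{20}$$

holds with probability as close to $1$ as we wish, uniformly in $n$, if $\rho$ is large.

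(i) Choose $\rho$ so that $\gamma_n(J^c)\le\frac18\varepsilon^2\gamma_n(\mathbf 1)$ with probability at least $1-\varepsilon/4$. This is possible by (20), since for bounded $n$ we can make $J$ contain the whole support.

Define $Y_s$ as in Lemma 2.1, with $T=n$. Let $S$ be a $0$-walk. By Jensen's inequality and Lemma 2.2(i),

$$\mathbb E\log\sum_{z\in J}Q'_{0,n}\mathbf 1(z)\le\mathbb E\log\sum_{z\in J}Q'_{0,n}(e^S)(z)\le\lambda n+C\sqrt{|J|}.$$

By (3), the left side differs from $\mathbb E\log Y_0$ by at most $C\log(n+|J|)$. So the constant $b$ of Lemma 2.1 is at most $C\sqrt\rho\,n^{1/3}$.

By that lemma and (7), there is $K_3=K_3(\alpha,\varepsilon)$ with the following property. With $u=K_3n^{1/3}$, and with probability at least $1-\varepsilon/4$, we have for all $s\le n$ and $|x|\le n$

$$Y_s\le e^{\lambda(n-s)+u},\qquad\gamma_s(\mathbf 1)\le e^{\lambda s+u},\qquad\gamma_n(\mathbf 1)\ge e^{\lambda n-u},\qquad|\log\omega_s(x)|\le u .$$

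Fix a medium satisfying these bounds and the bound on $\gamma_n(J^c)$. Then $\epsilon_s\le e^{2u}/\sqrt N$. For $z\in J$, apply (H3) to the functions $Q_{s+1,n}(\cdot,z)\le Y_{s+1}$ and use unbiasedness:

$$\mathbb E\big[\,|\gamma^N_n(z)-\gamma_n(z)|\ \big|\ \omega\big]\le\sum_{s<n}\frac{e^{2u}}{\sqrt N}\,\gamma_s(\mathbf 1)\,Y_{s+1}\le\frac{Cne^{5u}}{\sqrt N}\,\gamma_n(\mathbf 1).$$

At most $n+1$ sites are charged. The sites outside $J$ contribute at most $2\gamma_n(J^c)$ in conditional mean. If $\log N\ge An^{1/3}$ with $A$ large, the total conditional mean error is therefore at most $\frac12\varepsilon^2\gamma_n(\mathbf 1)$. Markov's inequality gives (i).

(ii) We return to (19). Since $\mathcal N\le k$, we have $\mathbb P(\mathcal N\ge p_1k/2)\ge p_1/2$. Also $\sum_jW_j\le4(k+1)/p_1$ with probability at least $1-p_1/4$. Hence, for large $N$, with probability at least $p_1/4$,

$$M_n\le e^{-cn/\log^2N}M_0 .$$

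Now use (8), Kolmogorov's inequality, (H1) and (20). For large constants $\rho$ and $K_4$, the following three bounds hold together with probability at least $1-p_1/8$:

$$M_0\le e^{K_4n^{1/3}}\gamma_n(\mathbf 1),\qquad\min_JS\ge-K_4n^{1/3},\qquad\gamma^N_n(J^c)\le K_4e^{-2n^{1/3}}\gamma_n(\mathbf 1).$$

The second bound gives $\gamma_n^N(J)\le e^{K_4n^{1/3}}M_n$. So, with probability at least $p_1/8$,

$$\frac{\gamma^N_n(\mathbf 1)}{\gamma_n(\mathbf 1)}\le\exp\Big(2K_4n^{1/3}-\frac{cn}{\log^2N}\Big)+K_4e^{-2n^{1/3}}.$$

The right side is at most $e^{-n^{1/3}}$ when $N$ and $n/\log^3N$ are large enough. □

## 5. Other media and other schemes

### 5.1. Bounded media

By Proposition 4.1, a bound $\Delta(T)\le CT^\chi$ with $0<\chi<1$ gives a bias of order at most $(\log N)^{1-1/\chi}$ on the exponent. For bounded media, a classical argument gives $\chi=1/2$ up to a logarithm. It uses fractional moments as in Comets and Vargas (2006); see Alexander and Zygouras (2013) for finer rates of convergence.

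**Proof of Theorem 1.3.** Changing one time layer of the medium changes $\log\gamma_n(x)$ by at most a constant. By Azuma's inequality, $\log\gamma_n(x)$ is subgaussian with variance parameter $Cn$, for every reachable $x$. Let $\mu_n=\max_x\mathbb E\log\gamma_n(x)$.

For $0<\theta\le1$, subadditivity of $t\mapsto t^\theta$ gives

$$\mathbb E[\gamma_{kn}(\mathbf 1)^\theta]\le\Big(\sum_x\mathbb E[\gamma_n(x)^\theta]\Big)^k .$$

Using Jensen's inequality and letting $k\to\infty$, we obtain

$$\theta\lambda n\le d\log(n+1)+\theta\mu_n+C\theta^2n .$$

The choice $\theta^2=\log(n+1)/n$ yields $\mu_n\ge\lambda n-C\sqrt{n\log(n+1)}$.

By considering the paths that go to a maximizing site and return, we get

$$2\mu_n\le\mathbb E\log\gamma_{2n}(0)\le2\lambda n .$$

Odd times are handled as in (5). Hence $\Delta(T)\le C\sqrt{T\log(2T)}$. Proposition 4.1 then applies with $T$ of order $\log^2N/\log\log N$. □

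### 5.2. The role of equal weights

The lower bounds use only (H1) and (H2). In the log-gamma medium they therefore apply to stratified, systematic and residual resampling. They also apply to the deterministic cut-off which propagates the measure exactly and deletes the atoms of relative mass below $1/N$, keeping one atom if none would remain. For $N$ particles whose weights have ratios at most $W$, they hold with $NW$ in place of $N$.

Some restriction on the weights is necessary. Take the largest even $T<N$. Propagate the measure exactly for $T$ steps, keep only its atom at the origin, and repeat. This scheme satisfies (H1) and never has more than $N$ atoms. By (5), its growth rate in the log-gamma medium is

$$\frac1T\,\mathbb E\log\gamma_T(0)\ge\lambda-CN^{-2/3}.$$

So $N$ unequally weighted points achieve a polynomial rate, while $N$ points placed in proportion to mass achieve only $(\log N)^{-2}$.

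**Remark 5.1.** We do not prove that $(\lambda-\lambda_N)\log^2N$ converges. We expect the order $(\log N)^{-2}$ for every non-degenerate one-dimensional i.i.d. medium with light tails. Our proof of the lower bound, however, uses the explicit stationary solutions of Lemma 2.2.

## References

Alexander, K.S., Zygouras, N., 2013. Subgaussian concentration and rates of convergence in directed polymers. Electron. J. Probab. 18 (5).

arXiv:2612.36283, 2026. A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. Preprint.

Balázs, M., Busani, O., Seppäläinen, T., 2021. Local stationarity in exponential last-passage percolation. Probab. Theory Related Fields 180, 113–162.

Bérard, J., Del Moral, P., Doucet, A., 2014. A lognormal central limit theorem for particle approximations of normalizing constants. Electron. J. Probab. 19 (94).

Bérard, J., Gouéré, J.-B., 2010. Brunet–Derrida behavior of branching-selection particle systems on the line. Comm. Math. Phys. 298, 323–342.

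Brunet, É., Derrida, B., 1997. Shift in the velocity of a front due to a cutoff. Phys. Rev. E 56, 2597–2604.

Brunet, É., Derrida, B., 2026. The flux of particles in a one-dimensional Fleming–Viot process. arXiv:2601.16029.

Cator, E., Pimentel, L.P.R., 2015. On the local fluctuations of last-passage percolation models. Stochastic Process. Appl. 125, 538–551.

Comets, F., Vargas, V., 2006. Majorizing multiplicative cascades for directed polymers in random media. ALEA 2, 267–277.

Del Moral, P., Miclo, L., 2000. A Moran particle system approximation of Feynman–Kac formulae. Stochastic Process. Appl. 86, 193–216.

Del Moral, P., Miclo, L., 2003. Particle approximations of Lyapunov exponents connected to Schrödinger operators and Feynman–Kac semigroups. ESAIM Probab. Statist. 7, 171–208.

Emrah, E., Janjigian, C., Seppäläinen, T., 2020. Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285.

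Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D.J., Krishnamurthy, A., 2026. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

Krug, J., Meakin, P., 1990. Universal finite-size effects in the rate of growth processes. J. Phys. A 23, L987–L994.

Landon, B., Sosoe, P., 2023. Upper tail bounds for stationary KPZ models. Comm. Math. Phys. 401, 1311–1335.

Rains, E.M., 2000. A mean identity for longest increasing subsequence problems. arXiv:math/0004082.

Rousset, M., 2006. On the control of an interacting particle estimation of Schrödinger ground states. SIAM J. Math. Anal. 38, 824–844.

Seppäläinen, T., 2012. Scaling for a one-dimensional directed polymer with boundary conditions. Ann. Probab. 40, 19–73. Erratum: Ann. Probab. 45 (2017), 2056–2058.
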